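# SHARP RATES FOR NOMINAL MODEL ESTIMATION WITH UNMODELED DYNAMICS AND NON-REGULAR NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under uniform noise a system of fixed order can be identified from $n$ observations with error of order $1/n$. This paper shows that unmodeled dynamics destroy this rate for the nominal model, whatever bounded open-loop input is used. The nominal model is the best $L_2$ approximation in a fixed, strictly stable basis. Its minimax error is of order $n^{-(2\beta+2)/(2\beta+3)}$ when the impulse response has $\ell_1$ tails of order $k^{-\beta}$, and $\sqrt{\log n}/n$ when the tails decay exponentially. Matching bounds are proved for independent noise with any known density having finite variance and a power-law Hellinger modulus. The rate is attained by a Bayes decision, using a steady-state periodic input of random period. Two examples are given. For certain unbounded noise densities, feedback beats every open-loop input by a power of $n$. For a model of length $P$, the set membership nominal model can be worse than the Bayes decision by a factor of order $\sqrt P$.

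**Keywords:** Model error, Minimax lower bounds, Input design, Decision theory, Set membership identification

## 1. INTRODUCTION

Robust control design starts from a low order nominal model of a system that is more complex than the model. McVinish *et al.* (2006) choose this model by minimizing posterior expected loss under a nonparametric prior. They prove a posterior convergence rate for the whole system, for regular noise and impulse responses with polynomially decaying $\ell_1$ tails. For bounded noise they obtain the set membership (SM) nominal model as a limit of Bayes decisions. Taken together, these results raise a question: how accurately can the nominal model be estimated when the tail condition and the bounded noise are both present?

In fixed dimension, bounded noise permits fast convergence (Akçay *et al.*, 1996; Li *et al.*, 2024), and the rate $1/n$ is optimal (Zeng *et al.*, 2025). Lin *et al.* (2019) study optimal design for such non-regular parametric models. Yi and Neykov (2024) follow the dependence on dimension for the whole parameter vector in a regression with independent regressors. Inputs that separate a nominal model from unmodeled dynamics are studied in Wang and Yin (2000) and Venkatesh and Dahleh (2001). The closest statistical result is that of Reiß and Selk (2017), who obtain rates between $n^{-1/2}$ and $n^{-1}$ for linear functionals of a boundary curve. Their design is fixed and splits the problem into independent blocks. A convolution with an arbitrary input has no such structure, and the input may be tailored to the few parameters of interest.

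This paper determines the minimax rate jointly over estimators and bounded open-loop inputs. The main step uses time invariance to show that no such input can concentrate its information on the leading impulse response coefficients. This statement can fail under feedback. The consequences for SM are also examined.

## 2. PRELIMINARIES

The observations are

$$y(t)=\sum_{j=0}^\infty g_ju_{t-j}+e(t),\qquad t=1,\dots,n, \tag{1}$$

where $g\in\ell_1$ and the input $(u_t)_{t\le n}$ is known and satisfies $|u_t|\le1$. The input is *open-loop* if it is deterministic, or is drawn independently of the noise from a law that does not depend on $g$.

The $e(t)$ are independent with a known density $p$ of finite variance. Write $h^2(s)=\int(\sqrt{p(x)}-\sqrt{p(x-s)})^2dx$. It is assumed that, for some $0<\gamma\le2$ and $A<\infty$,

$$A^{-1}\min(|s|,1)^\gamma\le h^2(s)\le A|s|^\gamma\quad\text{for all } s. \tag{2}$$

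Gaussian and Laplace noise have $\gamma=2$. Uniform noise on $[-\delta,\delta]$ has $h^2(s)=\min(|s|/\delta,2)$, so $\gamma=1$.

The system belongs to

$$\mathcal H=\Big\{g\in\ell_1:\sum_{j\ge k}|g_j|\le T_k\text{ for all }k\ge0\Big\}, \tag{3}$$

where $T_k\in[0,\infty]$ is nonincreasing and $T_{2k}\le\theta T_k$ for $k\ge1$, with $0<\theta<1$. The choice $T_k\propto(1+k)^{-\beta}$ corresponds to condition (b) in Theorem 1 of McVinish *et al.* (2006). Taking $T_k=\infty$ for $k<K$ and $T_k=0$ otherwise gives all finite impulse response (FIR) systems of length $K$.

The nominal models are $F(z;\xi)=\sum_{i=1}^d\xi_iB_i(z)$. The $B_i$ are fixed, linearly independent and strictly stable, meaning that their impulse responses satisfy $\sum_j j|b_{ij}|<\infty$. The target $\xi(g)$ minimizes the $L_2$ distance between $F(\cdot;\xi)$ and the true transfer function. By the normal equations each coordinate of $\xi(g)$ has the form

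$$\langle w,g\rangle=\sum_jw_jg_j,\qquad w\ne0,\quad\sum_j(1+j)|w_j|<\infty. \tag{4}$$

It therefore suffices to treat one coordinate, and from now on $\xi(g)=\langle w,g\rangle$. The quantity studied is

$$R_n=\inf_{u,\hat\xi}\ \sup_{g\in\mathcal H}E_g|\hat\xi-\xi(g)|,$$

the infimum being over open-loop inputs and estimators. Define

$$v_n(k)=k^{-1/2}(k/n)^{1/\gamma},\qquad k_n=\min\{k\ge1:T_k\le k\,v_n(k)\},\qquad r_n=v_n(k_n). \tag{5}$$

Unless stated otherwise, $c$, $C$ and $k_0$ are positive constants depending only on $p$, $w$ and $\theta$.

## 3. THE OPTIMAL RATE

Theorems 3 and 8 below show that $R_n\asymp r_n$ whenever $k_0\le k_n\le n/2$.

### 3.1 The prior

Fix $g^0\in\ell_1$, $a>0$ and $k\le n$. The lower bounds use the prior

$$g=g^0+a(Z_0,\dots,Z_{k-1},0,0,\dots), \tag{6}$$

where the $Z_j$ are independent $N(0,1)$ variables. Write $Z_{<i}=(Z_0,\dots,Z_{i-1})$, and let $I$ denote mutual information.

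**Lemma 1.** For every deterministic input and $1\le L\le k\le n$,

$$I(Z_{<L};y)\le\frac{48AL}{\gamma}\Big(\frac a{v_n(k)}\Big)^\gamma. \tag{7}$$

PROOF. The response of $g^0$ can be subtracted, so take $g^0=0$.

*One observation.* Let $X\sim N(0,1)$ be independent of $e$. Let $q$ be the density of $e+\sqrt vX$, and put $p_\pm=p(x\pm\sqrt vX)$. Then $q(x)=Ep_\pm$ and $q'(x)=E[X(p_+-p_-)]/(2\sqrt v)$. Since $E(\sqrt{p_+}+\sqrt{p_-})^2\le4q(x)$, the Cauchy–Schwarz inequality gives

$$q'(x)^2/q(x)\le v^{-1}E\big[X^2(\sqrt{p_+}-\sqrt{p_-})^2\big].$$

Integrating in $x$, the Fisher information of $q$ satisfies

$$J(v)\le v^{-1}E[X^2h^2(2\sqrt vX)]\le12Av^{\gamma/2-1}.$$

De Bruijn's identity (Cover and Thomas, 2006, Theorem 17.7.2) states that the differential entropy of $e+\sqrt vX$ has derivative $J(v)/2$ in $v$. For an independent $S\sim N(0,\tau^2)$ it follows that

$$I(S;S+e+\sqrt\epsilon X)=\tfrac12\int_\epsilon^{\epsilon+\tau^2}J(v)\,dv\le12A\tau^\gamma/\gamma.$$

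By lower semicontinuity of mutual information the bound also holds at $\epsilon=0$.

*All coefficients.* Set $u_t=0$ for $t>n$ and extend (1) to $t\le n+k$, calling the output $y^+$. Each noiseless output is Gaussian with variance at most $a^2k$. The noise is independent over time, so the information is at most the sum of the single-observation terms:

$$I(Z;y^+)\le24A\gamma^{-1}n(a\sqrt k)^\gamma. \tag{8}$$

*Time invariance.* Let $0\le i\le k-L$ and $V_i=(Z_i,\dots,Z_{i+L-1})$. With fresh independent $N(0,1)$ variables $Z_j'$ form, for $t=1,\dots,n$,

$$W(t)=y^+(t+i)-a\sum_{j<i}Z_ju_{t+i-j}+a\sum_{j=k-i}^{k-1}Z'_ju_{t-j}.$$

This is the response to the original input of the system $a(Z_i,\dots,Z_{k-1},Z'_{k-i},\dots,Z'_{k-1})$, observed in the noise $e(t+i)$. Hence $(V_i,W)$ has the law of $(Z_{<L},y)$. Now $W$ is a function of $(y^+,Z_{<i},Z')$, and $V_i$ is independent of $Z_{<i}$. Therefore

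$$I(Z_{<L};y)=I(V_i;W)\le I(V_i;y^+\mid Z_{<i}).$$

Sum over $i=0,L,\dots,(\lfloor k/L\rfloor-1)L$. The chain rule gives

$$\lfloor k/L\rfloor\, I(Z_{<L};y)\le I(Z;y^+). \tag{9}$$

As $\lfloor k/L\rfloor\ge k/(2L)$ and $(v_n(k)\sqrt k)^\gamma=k/n$, inequalities (8) and (9) yield (7). ∎

The last step resembles the decision feedback argument for intersymbol interference channels (Shamai and Laroia, 1996), with the roles of input and impulse response exchanged.

**Lemma 2.** For every $\alpha\in(0,1)$ there are $c_\alpha>0$ and $L$, depending only on $\alpha,p,w$, with the following property. If $L\le k\le n$ and $a\le c_\alpha v_n(k)$, then under the prior (6) every open-loop input and estimator satisfy

$$\Pr\big(|\hat\xi-\xi(g)|\le c_\alpha a\big)\le\alpha.$$

PROOF. Condition on the input and on any other randomization. Put $b=\alpha\|w\|_2/10$ and choose $L$ with $\sum_{j\ge L}w_j^2\le\alpha b^2/3$. Let

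$$H=\sum_{j<L}w_jZ_j,\qquad H'=\sum_{L\le j<k}w_jZ_j,\qquad f(y)=\frac{\hat\xi-\xi(g^0)}a.$$

If $|\hat\xi-\xi(g)|\le ba$, then $|H'|>b$ or $|f(y)-H|\le2b$. The first event has probability at most $\alpha/3$ by Chebyshev's inequality.

The standard deviation of $H$ is at least $\|w\|_2/2$. If $H$ and $y$ were independent, the second event would have probability at most $8b/(\sqrt{2\pi}\|w\|_2)<\alpha/3$. By Pinsker's inequality its actual probability is larger by at most $\sqrt{I(Z_{<L};y)/2}$. Lemma 1 makes this at most $\alpha/3$ for a sufficiently small $c_\alpha\le b$. ∎

### 3.2 Lower bounds

**Theorem 3.** If $k_0\le k_n\le n$, then every open-loop input and estimator satisfy

$$\sup_{g\in\mathcal H}\Pr\nolimits_g\big(|\hat\xi-\xi(g)|>c\,r_n\big)\ge\tfrac12 .$$

In particular $R_n\ge c\,r_n/2$.

PROOF. Apply Lemma 2 with $\alpha=1/4$, $g^0=0$ and $k=k_n\ge\max(L,2)$. By the minimality of $k_n$,

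$$T_{k-1}>(k-1)v_n(k-1)\ge2^{-1/2-1/\gamma}k\,r_n.$$

Take $a=r_n\min(c_{1/4},2^{-5/2-1/\gamma})$. Then $E\|g\|_1\le ka\le T_{k-1}/4$. With prior probability at least $3/4$, therefore, $\|g\|_1\le T_{k-1}$. This implies $g\in\mathcal H$, because $g_j=0$ for $j\ge k$. So with probability at least $1/2$, both $g\in\mathcal H$ and $|\hat\xi-\xi(g)|>c_{1/4}a$. The supremum over $\mathcal H$ is at least this probability. ∎

For $T_k\propto(1+k)^{-\beta}$, definition (5) gives $k_n\asymp n^{1/(1+\gamma(\beta+1/2))}$ and

$$r_n\asymp k_n^{-\beta-1}\asymp n^{-(\beta+1)/(1+\gamma(\beta+1/2))}. \tag{10}$$

This rate cannot be improved at a typical fixed system either.

**Corollary 4.** Let $\pi$ make the $g_j$ independent $N(0,\sigma_j^2)$ with $\sigma_j\propto(1+j)^{-\beta-1}$, $\beta>0$, and let $r_n$ be as in (10). For any sequence of open-loop inputs and estimators, the set of $g$ at which $(\hat\xi_n-\xi(g))/r_n\to0$ in probability has $\pi$-measure zero.

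PROOF. Fix $\alpha$, and take $k=k_n$ and $a=\min(\sigma_{k-1},c_\alpha v_n(k))\asymp r_n$. A draw from $\pi$ can be written as (6) with a random $g^0$ independent of $Z$. Conditioning on $g^0$, Lemma 2 gives

$$\int\Pr\nolimits_g(|\hat\xi_n-\xi(g)|\le c_\alpha a)\,\pi(dg)\le\alpha$$

for large $n$. On the set in question the integrand tends to one. By Fatou's lemma the set has measure at most $\alpha$, and $\alpha$ is arbitrary. ∎

**Remark 5.** Both the convolution structure and the decay of $w$ are needed. With freely chosen regressors, $g_0$ could be measured alone $n$ times, giving error $n^{-1/\gamma}$. In (1), a constant input gives the same error for the static gain $\sum_jg_j$, whose weights are not square summable.

### 3.3 An optimal decision

The upper bound uses a periodic input, which reduces the experiment to independent location problems. The first lemma is classical (Ibragimov and Has'minskii, 1981, Section I.5). Their argument is included in the form needed here.

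**Lemma 6.** Let $\hat\mu$ be the posterior mean of $\mu$ under a flat prior, given $\mu+e_1,\dots,\mu+e_N$. The law of $\hat\mu-\mu$ does not depend on $\mu$, has mean zero, and has variance at most $CN^{-2/\gamma}$.

PROOF. This is Pitman's estimator. Since $p$ has finite variance, it is unbiased and has the least mean squared error among translation equivariant estimators (Lehmann and Casella, 1998, Section 3.1). Comparison with the sample mean settles any bounded range of $N$.

Take $\mu=0$, $\epsilon=N^{-1/\gamma}$ and $\Lambda(s)=\prod_ip(e_i-\epsilon s)/p(e_i)$. Then $\hat\mu=\epsilon\int s\,\Pi(ds)$, where $\Pi(ds)\propto\Lambda(s)ds$. The $L_1$ distance is at most twice the Hellinger distance, so (2) gives

$$E|\Lambda(s)-\Lambda(s')|\le2\sqrt A\,|s-s'|^{\gamma/2}. \tag{11}$$

The affinity $1-h^2(s)/2$ is at most $2\Pr(|e|\ge|s|/2)^{1/2}\le C/|s|$. Combined with (2), this bounds it by $(1+|s|^\gamma)^{-\kappa}$ for some $\kappa>0$. Fix an integer $M$ with $M\gamma/2\ge4+6/\gamma$. For all sufficiently large $N$,

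$$E\sqrt{\Lambda(s)}\le(1+|s|^\gamma/N)^{-\kappa N}\le C|s|^{-M-4}, \tag{12}$$

because the middle expression decreases in $N$.

For $R=1,2,4,\dots$ put $D=\{R<|s|\le2R\}$ and $b=R^{-6/\gamma}$. Split $D$ into $2R^{M+1}$ intervals of length $R^{-M}\le b$. On each, let $\tilde\Lambda$ equal the value of $\Lambda$ at the midpoint. Then

$$\Pi(D)\le\mathbf 1\Big\{\int_0^b\Lambda<\frac b2\Big\}+\frac2b\int_D|\Lambda-\tilde\Lambda|+\Big(\frac2b\int_D\tilde\Lambda\Big)^{1/2}.$$

The first two terms have expectation at most $CR^{-3}$ by (11), using $\Lambda(0)=1$ and Markov's inequality for the first. So does the third, by (12) and subadditivity of the square root. Summing $4R^2E\Pi(D)$ over $R$ gives $E\int s^2\Pi(ds)\le C$. ∎

A period $P$ confounds $g_j$ with $g_{j+P},g_{j+2P},\dots$. Varying the period spreads out this aliasing, a device also used in sparse Fourier algorithms (Iwen, 2010). The following choice avoids the logarithmic loss incurred by restricting to prime periods.

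**Lemma 7.** For $\eta>0$ and $k\ge1$ there is a random integer $P\in[k,2k)$ such that

$$\Pr(P\text{ divides }m)\le C_\eta k^{-1}(m/k)^{2\eta}\quad\text{for all } m\ge k.$$

PROOF. Put $s(P)=\sum_{d\mid P}d^{-\eta}$. Its sum over $[k,2k)$ is at most $2k\zeta(1+\eta)$. The set $\mathcal P$ of integers in this range with $s(P)\le4\zeta(1+\eta)$ thus has at least $k/2$ elements. Choose $P$ uniformly from $\mathcal P$.

Suppose $m=lP_0$ with $P_0\in\mathcal P$, since otherwise the probability is zero. Put $x=m/k\ge l$. A divisor $P\ge k$ of $m$ is determined by $m/P\le x$, which factors as $d_1d_2$ with $d_1\mid l$, $d_2\mid P_0$ and $d_2\le x$. The standard divisor bound leaves at most $C_\eta x^\eta$ choices of $d_1$. There are at most $x^\eta s(P_0)$ choices of $d_2$. ∎

Balister *et al.* (2020) prove that there is an absolute $c_0>0$ such that, for every $P\ge3$, some polynomial of degree $P-1$ with coefficients $\pm1$ has modulus at least $c_0\sqrt P$ on the unit circle. The procedure is as follows.

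- Draw $P$ from Lemma 7, with $k=k_n$ and $\eta$ such that $4^\eta\theta<1$.
- Let $u$ repeat the coefficients of this polynomial with period $P$, for all $t\le n$.
- Keep the first $NP$ outputs, where $N=\lfloor n/P\rfloor$.
- Put a flat prior on FIR systems of length $P$, and choose the nominal model that minimizes the posterior expected squared $L_2$ loss.

**Theorem 8.** If $3\le k_n\le n/2$, this decision satisfies $\sup_{g\in\mathcal H}E_g|\hat\xi-\xi(g)|\le Cr_n$.

PROOF. Write $k=k_n$. Let $U$ be the $P\times P$ circulant matrix $(u_{t-j})$, whose singular values are at least $c_0\sqrt P$. Over one period the noiseless output is $U\bar g$, where $\bar g_j=\sum_{l\ge0}g_{j+lP}$.

The posterior of the noiseless output factorizes over the $P$ phases. The posterior mean of the impulse response is therefore $\hat g=\bar g+U^{-1}\nu$, where, given $P$, the entries of $\nu$ are independent errors of the kind in Lemma 6. The decision is $\hat\xi=\xi(\hat g)$, so

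$$\hat\xi-\xi(g)=\sum_{j<P}w_j(U^{-1}\nu)_j+\sum_{j<P}w_j\sum_{l\ge1}g_{j+lP}-\sum_{j\ge P}w_jg_j. \tag{13}$$

Given $P$, the first term has mean zero and variance at most $CN^{-2/\gamma}/P$. This is at most $Cr_n^2$, since $N\ge n/(4k)$.

By Lemma 7 and a dyadic decomposition of the range of $m$, the expected modulus of the second term is at most

$$\sum_j|w_j|\sum_{m\ge k}\Pr(P\text{ divides }m)|g_{j+m}|\le\frac Ck\sum_{i\ge0}4^{\eta i}T_{2^ik}\le\frac{CT_k}k.$$

The third term is at most $CT_k/k$ in modulus, by (3) and (4). Finally $T_k/k\le r_n$ by (5). ∎

### 3.4 Feedback

The proof of (9) shifts the system while holding the input fixed, which is not possible when the input depends on past outputs. The next result shows that Theorem 3 itself can then fail.

Take $p(x)=\gamma x^{\gamma-1}$ on $(0,1)$, with $\gamma<1$. This density satisfies (2). Indeed, for small $s>0$ the interval $(0,s)$ contributes $s^\gamma$ to $h^2(s)$. The intervals $(s,2s)$ and $(1,1+s)$ carry mass $O(s^\gamma)$, and $(2s,1)$ contributes at most $Cs^2\int_s^1x^{\gamma-3}dx=O(s^\gamma)$.

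**Theorem 9.** Take this noise with $\gamma<2/5$. Let $T_k=(1+k)^{-\beta}$ with $\beta\gamma>2/5$, and let $\xi(g)=g_0$. There are an input with values in $\{0,1\}$, chosen from past outputs, and an estimator such that

$$\sup_{g\in\mathcal H}E_g|\hat\xi-g_0|\le C_{\beta,\gamma}\Big(\frac{\log n}n\Big)^{1/(\gamma+4/(5\beta))}\qquad(n\ge2). \tag{14}$$

If also $\beta(2-5\gamma)>8$, this is smaller than $R_n$ by a power of $n$.

PROOF. Constants in this proof may depend on $\beta$ and $\gamma$. For a large integer $r$ set $\ell=r^4$, $k=r\ell$ and $\epsilon=k^{-\beta}$.

A *trial with pattern* $D\subset\{1,\dots,k\}$ consists of $k$ zero inputs followed by $k$ inputs equal to the indicator of $D$. Its output at position $t$ of the second half is

$$\sum_{s\in D,\,s\le t}g_{t-s}+d+e,$$

where $d$ is the effect of earlier trials and $|d|\le\epsilon$. Trials are run in stages. The inputs of a stage are fixed when it begins, so its terms $d$ are constants given the past.

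*Preparation.* Let $N=\lceil3\epsilon^{-\gamma}r^{-2}\rceil$. As $r\to\infty$ one has $N\to\infty$, $N\epsilon^\gamma\to0$ and $\ell\binom N2\epsilon^{2\gamma}\to9/2$.

In stage $i=1,\dots,r$, run $N$ trials with pattern $\{t_1,\dots,t_{i-1}\}$. Among pairs of outputs sharing a position in $((i-1)\ell,i\ell]$, select the closest pair. Let $t_i$ be its position and $\hat\mu_i$ either of its values. This estimates $\mu_i=\sum_{j<i}g_{t_i-t_j}$.

With probability tending to $1-e^{-9/2}>0.98$, some pair has both noise values below $\epsilon$. The selected outputs then differ by at most $3\epsilon$, and their noise values by at most $5\epsilon$. For a given pair, the probability that the noise values are within $5\epsilon$ of each other and both exceed $x\epsilon$ is at most

$$10\epsilon\int_{x\epsilon}^\infty p^2\le C\epsilon^{2\gamma}x^{2\gamma-1}.$$

For a large constant $x$, the sum over all pairs is below $0.01$.

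Call stage $i$ *good* if $|\hat\mu_i-\mu_i|\le(x+6)\epsilon$. Given the past, each stage is good with probability at least $0.97$. By the Azuma–Hoeffding inequality, at least $0.95r$ stages are good except with probability $e^{-cr}$. Condition on a history for which this holds.

*Measurement.* Run $N'$ trials with pattern $\{t_1,\dots,t_r\}$, and subtract $\hat\mu_i$ from each output at $t_i$. By causality the later pulses of a trial do not affect position $t_i$. This gives $m=rN'$ independent values of the form $g_0+d'+e$. The $d'$ are constants, and $|d'|\le\Delta=(x+7)\epsilon$ for good stages.

Since $|g_0|\le1$, consider the intervals $[j\Delta,(j+4)\Delta]$, $j\in\mathbb Z$, that meet $[-1,1]$. Let $\hat\xi$ be the midpoint of one containing the most values.

One of the intervals contains $[g_0-\Delta,g_0+2\Delta]$, and its expected count is at least $0.95m\Delta^\gamma$. Now take an interval at distance more than $x'\Delta$ from $g_0$. A value from a good stage falls in it with probability at most $4\gamma(x'-1)^{\gamma-1}\Delta^\gamma$, which is below $0.1\Delta^\gamma$ for a large constant $x'$. Any other value does so with probability at most $(4\Delta)^\gamma\le2\Delta^\gamma$. Its expected count is thus at most $0.2m\Delta^\gamma$.

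Chernoff's inequality and a union bound give $|\hat\xi-g_0|\le(x'+2)\Delta$, except with probability $C\Delta^{-1}\exp(-cm\Delta^\gamma)$. This is at most $\epsilon$ if $N'=\lceil Cr^{-1}\epsilon^{-\gamma}\log(1/\epsilon)\rceil$ with $C$ large. As $\hat\xi$ is bounded and $e^{-cr}=O(\epsilon)$, the risk is $O(\epsilon)$.

The length of the experiment is

$$2k(rN+N')\le Cr^4\epsilon^{-\gamma}\log(1/\epsilon)=C\epsilon^{-\gamma-4/(5\beta)}\log(1/\epsilon).$$

Taking the largest $r$ for which the right side is at most $n$ proves (14).

By (10), the open-loop rate is $n^{-1/(\gamma+(1-\gamma/2)/(\beta+1))}$. The inequality $4/(5\beta)<(1-\gamma/2)/(\beta+1)$ is equivalent to $\beta(2-5\gamma)>8$. ∎

## 4. CONNECTION TO SM

Let the noise be uniform on $[-1,1]$. The feasible solution set $FSS$ consists of the members of $\mathcal H$ whose residuals all lie in $[-1,1]$. The SM nominal model in the $L_2$ norm is the conditional central estimate (Garulli *et al.*, 2000)

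$$\xi_{SM}=\arg\min_\xi\sup_{S\in FSS}\|S-F(\cdot;\xi)\|_2.$$

Theorem 3 of McVinish *et al.* (2006) obtains it as the limit of the Bayes decisions for the losses $\|S-F(\cdot;\xi)\|_2^m$ as $m\to\infty$. The lower bound of Section 3.2 applies to all of these estimators. The following example shows that the limit can lose the rate which the decision with $m=2$ attains.

Let $\mathcal H$ be the FIR systems of length $P=2^q-1$, and let $n=NP$. Take

$$G(z)=2-z^{-1},\qquad F(z;\xi)=\xi(1+2z^{-1}),$$

so that $\xi(g)=0$. Let $\chi$ be a maximum length $\pm1$ sequence of period $P$. Over one period $\sum_t\chi_t=-1$, and $\sum_t\chi_t\chi_{t-j}=-1$ for $0<j<P$. Use the input

$$u_t=\frac{\chi_t+b}{1+b},\qquad b=\frac{1+\sqrt{P+1}}P.$$

Since $Pb^2-2b-1=0$, its circulant matrix satisfies $U^\top U=\lambda I$ with $\lambda=(P+1)/(1+b)^2\sim P$.

**Theorem 10.** In this example let $P\to\infty$ and $N/\log P\to\infty$. The Bayes decision $\hat\xi$ for a flat prior and squared $L_2$ loss, and the SM nominal model, satisfy

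$$E\hat\xi^2\sim\frac{2P}{5n^2},\qquad\frac nP\,\xi_{SM}\to\frac25\ \text{ in probability}.$$

PROOF. At phase $t$, let $\nu_t$ be the midrange of the $N$ noise values and let $\rho_t$ be one minus half their range. The pairs $(\nu_t,\rho_t)$ are independent over $t$, and $|\nu_t|\le\rho_t$. Moreover $\nu_t$ has mean zero and variance $2/((N+1)(N+2))$, while $\rho_t$ has the Beta$(2,N-1)$ law. With $\hat g=g+U^\top\nu/\lambda$,

$$FSS=\{\hat g+U^\top s/\lambda:\ |s_t|\le\rho_t\text{ for all }t\}.$$

Let $f=(1,2,0,\dots,0)$. The posterior is uniform on $FSS$, so $\hat\xi=\langle f,\hat g\rangle/5=\langle Uf,\nu\rangle/(5\lambda)$. Hence $E\hat\xi^2=\operatorname{Var}(\nu_t)/(5\lambda)$, which proves the first claim.

Maximizing over each $s_t$ gives

$$\sup_{S\in FSS}\|S-\xi f\|_2^2=\|\hat g-\xi f\|_2^2+\frac2\lambda\sum_t\rho_t\big|(U(\hat g-\xi f))_t\big|+\frac1\lambda\sum_t\rho_t^2. \tag{15}$$

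Define

$$\xi^*=\hat\xi+\frac1{5\lambda}\sum_t\rho_t\chi_t(u_t+2u_{t-1}).$$

Here $E\rho_t=2/(N+1)$, $\operatorname{Var}\rho_t=O(N^{-2})$ and $\sum_t\chi_t(u_t+2u_{t-1})=(P-2-3b)/(1+b)\sim P$. By Chebyshev's inequality $N\xi^*\to2/5$ in probability.

Because $N/\log P\to\infty$, also $\max_t\rho_t\to0$ in probability. Therefore, uniformly in $t$,

$$(U(\hat g-\xi^*f))_t=2\chi_t-\chi_{t-1}+o_p(1).$$

With probability tending to one, all these quantities are nonzero and have sign $\chi_t$. On that event the derivative of (15) vanishes at $\xi^*$. Strict convexity then gives $\xi_{SM}=\xi^*$. ∎

## 5. EXAMPLE

Theorems 3 and 8 give the following orders for $R_n$. In the first row $K$ may vary with $n$, subject to $k_0\le K\le n/2$.

| System class | Gaussian or Laplace | Uniform | General $\gamma$ |
|---|---|---|---|
| FIR of length $K$ | $n^{-1/2}$ | $\sqrt K/n$ | $K^{1/\gamma-1/2}n^{-1/\gamma}$ |
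| $T_k=\rho^k$, $0<\rho<1$ | $n^{-1/2}$ | $\sqrt{\log n}/n$ | $(\log n)^{1/\gamma-1/2}n^{-1/\gamma}$ |
| $T_k=(1+k)^{-\beta}$ | $n^{-1/2}$ | $n^{-(2\beta+2)/(2\beta+3)}$ | $n^{-(\beta+1)/(1+\gamma(\beta+1/2))}$ |

When $\gamma=2$, unmodeled dynamics do not affect the rate. When $\gamma<2$ and every $T_k$ is positive and finite, $k_n\to\infty$ and so $n^{1/\gamma}R_n\to\infty$. The parametric rate is then lost however fast the tails decay.

The numerical example of McVinish *et al.* (2006) uses three first order bases and prior standard deviations proportional to $j^{-1.5}$. Without truncation, this decay corresponds to $\beta=1/2$. With their Laplace noise the optimal open-loop rate for the three nominal parameters over this class is $n^{-1/2}$. With uniform noise it is $n^{-3/4}$. By Corollary 4, any open-loop procedure can improve on $n^{-3/4}$ only on a null set of the untruncated prior.

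## 6. CONCLUSION

The best open-loop rate for a nominal model in a fixed basis under $L_2$ loss has been determined up to constants, for known noise densities of finite variance satisfying (2). A Bayes decision attains it, whereas the SM limit of Bayes decisions need not.

Several questions remain. The upper bound uses the tail envelope and a steady-state periodic input, and it is not shown here that a fixed sieve prior with white input attains the rate. Feedback improves the rate in the example of Theorem 9, which requires $\gamma<2/5$ and large $\beta$. Whether feedback helps under uniform noise is left open.
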